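\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[itemize]{itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vbl}{\mathsf{vbl}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\Frz}{\mathsf{Frz}}

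\title{Tight Exponents for Projection Samplers\\ in the (Atomic) Lov\'asz Local Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Sun, and Wu (2021) sample solutions of atomic constraint satisfaction problems perfectly. They tensorize and mark the variables, run a bounding chain for the systematic scan on the marked part, and finish by rejection sampling on components. We call any algorithm of this shape a \emph{projection sampler}, and we determine the best exponent $\gamma$ for which such samplers are efficient whenever $p^\gamma\Delta\lesssim1$. Here $p$ is the violation probability, $\Delta$ is the constraint degree, and $\lesssim$ hides polynomial factors in the width, the domain size, and the ratio $c$ below.
\begin{itemize}
\item For uniform distributions, and already for $k$-CNF formulas, the exponent is $\log_2\frac{10-\sqrt2}{7}\approx0.2946$. The exponent of He, Sun, and Wu is $0.175$.
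\item If the probabilities within each domain differ by a factor of at most $c\ge2$, the exponent is an explicit function $\gamma(c)=(\ln2+o(1))/\ln c$. So no positive exponent serves all distributions.
\item For $Q$-colorings of $k$-uniform hypergraphs, no projection sampler handles degree $k^{18}Q^{k/3}$. So their exponent $1/3$ cannot be improved.
\end{itemize}
The lower bounds hold for every fixed, sufficiently large, even width. They give running time exponential in the number of variables, for every tensorization, every marking, and every coupling. They are unconditional but concern projection samplers only: other methods are known to reach exponent $1/2$.
\end{abstract}

\section{Introduction}

Consider a constraint satisfaction problem (CSP) on $n$ independent variables. Suppose each constraint involves at most $k$ variables, is violated with probability at most $p$, and meets at most $\Delta$ constraints. If $p\Delta\lesssim1$, then a solution exists by the Lov\'asz local lemma \cite{EL75} and can be found efficiently \cite{MT10}.

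Sampling a solution is harder, partly because changing one variable at a time need not connect the solutions. For \emph{atomic} CSPs, in which each constraint forbids a single local assignment, He, Sun, and Wu \cite{HSW21} overcome this with a perfect sampler built from three parts.
\begin{itemize}
\item \textsc{Projection.} Each variable is encoded by a decision tree, and some nodes of the trees are marked.
\item \textsc{Bounding Chain.} The marked nodes are sampled by coupling from the past \cite{PW96}. Coalescence is detected by keeping a list of possible values at each node \cite{Hub98,HN99}.
\item \textsc{Completion.} The unmarked nodes are filled in by rejection sampling, one component at a time.
\end{itemize}
The trees, the marking, and the coupling can be chosen in many ways. We ask how far the best choices go.

\subsection{Sampling Lov\'asz Local Lemma}

Marking was introduced by Moitra \cite{Moi19}. Feng, Guo, Yin, and Zhang \cite{FGYZ21} combined it with Markov chains, and Feng, He, and Yin \cite{FHY21} extended it to large domains by state compression. Jain, Pham, and Vuong \cite{JPV21} reached $\Delta\lesssim2^{0.175k}$ for $k$-CNF formulas and $\Delta\lesssim Q^{k/3}$ for hypergraph $Q$-colorings. He, Sun, and Wu \cite{HSW21} obtained perfect samplers in both regimes. They also treated arbitrary distributions, with an exponent that decays with the \emph{smoothness}, the largest ratio between two probabilities in one domain.

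Later improvements used other methods, such as recursive sampling \cite{HWY22} and the approach of Wang and Yin \cite{WY24}, which gives exponent $1/4.82$ for $k$-CNF formulas. Liu, Wang, Yin, Zhang, and Zhou \cite{LWYZZ26} recently achieved counting and perfect uniform sampling for general CSPs when $4\ee p\Delta^2\le1$; see \cite{Ach26,JMP26} for approximate samplers under asymmetric conditions. This exponent $1/2$ is optimal unless $\mathsf{NP}=\mathsf{RP}$ \cite{BGGGS19,GGW23}.

To our knowledge, that hardness result was the only known limit on samplers of the shape above. The closest lower bound for bounding chains is due to Ding, Liu, Yin, and Zhou \cite{DLYZ25}. They show that for graph colorings, a one-step contraction property fails below roughly $2.5\Delta$ colors, and they match this with an algorithm. In our setting the algorithm also chooses the state space of the chain, and we bound the running time itself. Table~\ref{tab} compares the exponents.

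\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Atomic CSPs & \cite{HSW21} & Best projection sampler & Other methods\\
\hline
$k$-CNF formulas & $0.175$ & $\approx0.2946$ & $1/2$\\
Uniform distributions & $0.175$ & $\approx0.2946$ & $1/2$\\
Smoothness $2$ & $0.145$ & $\approx0.2724$ & $1/2$\\
Smoothness $c\to\infty$ & $(1/2+o(1))/\ln c$ & $(\ln2+o(1))/\ln c$ & $1/2$\\
Colorings, $Q,k\to\infty$ & $1/3$ & $1/3$ & $1/2$\\
\hline
\end{tabular}
\caption{Exponents $\gamma$ in the condition $p^\gamma\Delta\lesssim1$. The third column is determined in this paper.}\label{tab}
\end{table}

\subsection{Our Results}

A \emph{projection sampler} (Definition~\ref{def:sampler}) is any algorithm with the three parts above whose chain performs heat-bath updates in a fixed cyclic order. For $c\ge1$ define
\begin{equation}\label{eq:gamma}
\lambda=\frac1{c+1},\qquad
\theta(c)=\frac{2+\sqrt\lambda}{1+\sqrt\lambda+\lambda},\qquad
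\gamma(c)=\frac{\ln\theta(c)}{\ln(c+1)}.
\end{equation}
Thus $\theta(1)=(10-\sqrt2)/7$, $\gamma(1)\approx0.2946$, $\gamma(2)\approx0.2724$, and $\theta(c)\to2$ as $c\to\infty$. Constants hidden in $\Omega(n)$ may depend on $k$, $c$, and $Q$.

\begin{theorem}[Corollary~\ref{cor:lower}, Informal]\label{thm:A}
Fix $c\ge1$. For every large even $k$ and every large $n$, there is an atomic CSP on $n$ binary variables, with smoothness $c$, width $k$, and $p^{\gamma(c)}\Delta\le2k^{18}$, on which every projection sampler takes expected time $\ee^{\Omega(n)}$. For $c=1$ it is a $k$-CNF formula.
\end{theorem}

These exponents are attained, for any domain size $Q$.

\begin{theorem}[Corollary~\ref{cor:upper}, Informal]\label{thm:B}
Let $c\ge2$, and consider atomic CSPs of smoothness at most $c$ with
\[
p^\gamma\Delta\le10^{-4}/(c\,k^4Q^2).
\]
If $\gamma=\gamma(c)$, then some projection sampler outputs a perfect sample in expected time $\poly(k,Q,\Delta,c)\cdot n\log n$. If all distributions are uniform, the same holds with $\gamma=\gamma(1)$.
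\end{theorem}

For hypergraph coloring, the exponent of \cite{HSW21} is already the best possible.

\begin{theorem}[Corollaries~\ref{cor:lower} and~\ref{cor:upper}, Informal]\label{thm:C}
Fix $Q\ge2$. For every large even $k$ and every large $n$, there is a $k$-uniform hypergraph on $n$ vertices with edge degree at most $k^{18}Q^{k/3}$ on which every projection sampler for proper $Q$-colorings takes expected time $\ee^{\Omega(n)}$. If $Q$ is a perfect cube, this degree bound is tight up to a factor $\poly(k,Q)$.
\end{theorem}

At a larger degree, still well below $2^{k/2}$, the obstruction applies to the underlying Markov chain. It then no longer matters how coalescence is detected.

\begin{theorem}[Proposition~\ref{prop:frozen}, Informal]\label{thm:D}
For every large even $k$ and every large $n$, there is a $k$-CNF formula with $\Delta\le k^{18}2^{0.371k}$ on which every marking either leaves a component of linear size with high probability, or makes the Glauber dynamics on the marked variables reducible.
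\end{theorem}

Three comments on the scope of these results are in order.
\begin{itemize}
\item \textbf{Other Algorithms.} All our hard instances satisfy $p\Delta^2\le2^{-\Omega(k)}$. The uniform ones are therefore easy for the algorithm of \cite{LWYZZ26}. We make no claim about block updates, markings that change over time, or other ways of completing the assignment.
\item \textbf{The Upper Bound.} Theorem~\ref{thm:B} serves to show that Theorem~\ref{thm:A} is tight. It improves the exponents of \cite{HSW21}, but its condition has a factor $\poly(k,Q)$ that theirs does not.
\item \textbf{Binary Domains.} He, Sun, and Wu note that binary domains are the bottleneck in their analysis of uniform distributions. This bottleneck is real: if every domain has size at least $3$, then exponent $0.3>\gamma(1)$ is attainable (Corollary~\ref{cor:upper}).
\end{itemize}

\subsection{Proof Overview}

Take a $k$-CNF formula and mark an $\eta$ fraction of the variables. For a clause $C$, let $\rho_C$ and $\alpha_C$ be the probabilities that its marked part and its unmarked part are falsified. We show that the threshold is governed by the two sums
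\begin{equation}\label{eq:sums}
\sum_{C\ni v}\sqrt{\rho_C}\approx\Delta\Bigl(1-\eta+\frac\eta{\sqrt2}\Bigr)^k
\qquad\text{and}\qquad
\sum_{C\ni v}\alpha_C\approx\Delta\Bigl(\frac{1+\eta}2\Bigr)^k.
\end{equation}
Some $\eta$ makes both small precisely when $\Delta\ll\theta(1)^k$. The hard instance has two parts on the same variables, one for each sum.

\paragraph*{Too Few Marks.}
As in \cite{BGGGS19}, we form clauses by pairing \emph{blocks} of $k/2$ variables. If there are few blocks, a marking can be balanced on all of them. If there are many, each block can have only a few partners. We therefore use all scales at once: level $j$ has about $2^jn$ blocks with about $\Delta/2^j$ partners each. When the first sum is large, some level percolates and the completion is slow. Optimizing over $j$ produces the square root.

\paragraph*{Too Many Marks.}
Each variable is also the center of a large sunflower of clauses. When the second sum is large, some values of its undecided neighbors almost force it to $0$, and others almost force it to $1$. Any bounding chain must then leave it undecided with probability close to $1$.

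This alone gives only a constant delay, since decided variables could accumulate. The main step is to show that they become undecided again. We enclose them in a small closure using expansion, and prove that each set absorbed into the closure keeps only $O(1)$ of its private variables decided.

\paragraph*{The Matching Algorithm.}
Earlier algorithms bound $\alpha_C$ and $\rho_C$ for every clause. We bound only the sums \eqref{eq:sums}, using the partial resampling of Harris and Srinivasan \cite{HS19}. The information percolation argument of \cite{HSW21} adapts to these sums. Their $2$-tree bound on the cost of rejection sampling does not, and we replace it with an exponential moment bound that uses $p\Delta^3\ll1$.

\paragraph*{Organization.}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:inst} builds the hard instances and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the matching algorithm, which Section~\ref{sec:app} applies.

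\section{Preliminaries}\label{sec:pre}

We write $\ee$ for the natural base, and $\avg f=\frac1n\sum_{v\in V}f(v)$ for a function $f$ on a set $V$ of size $n$.

\paragraph*{Constraint Satisfaction Problems.}
An atomic CSP has $n\ge2$ independent variables $X_v\sim\Dcal_v$, $v\in V$, and a set $\Ccal$ of constraints. Each $\Dcal_v$ has full support on a domain $\Omega_v$ with $2\le|\Omega_v|\le Q$. A constraint $C$ names a \emph{forbidden value} for each $v\in\vbl(C)$, where $|\vbl(C)|\le k$, and is violated when all these values are taken. This has probability $p_C\le p$. Each constraint shares variables with at most $\Delta$ constraints, itself included. We write $C\ni v$ for $v\in\vbl(C)$.

\paragraph*{Lov\'asz Local Lemma.}
\begin{theorem}[\cite{EL75}, {\cite[Theorem 2.1]{HSS11}}]\label{thm:LLL}
Suppose that numbers $x_C\in[0,1)$ satisfy $p_C\le x_C\prod_{C'}(1-x_{C'})$ for all $C$, where $C'$ ranges over the other constraints that share a variable with $C$. Then all constraints hold with probability at least $\prod_C(1-x_C)$. Conditioning on this multiplies the probability of an event by at most $\prod_C(1-x_C)^{-1}$, where $C$ now ranges over the constraints that share a variable with the event.
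\end{theorem}
If $p\Delta\le1/4$ we may take $x_C=2p$. The last factor is then at most $2$ for any event that meets at most $\Delta$ constraints.

\paragraph*{Projections.}
The next definition is the state tensorization and marking of \cite{HSW21}. It includes the markings of \cite{Moi19,FGYZ21} and the state compression of \cite{FHY21}.

\begin{definition}[Projection]
A \emph{projection} gives each $v$ a rooted tree with leaf set $\Omega_v$, in which every internal node has at least two children. It also specifies a set $\Mcal$ of \emph{marked} internal nodes. The \emph{weight} of the edge from $z$ to a child $z'$ is the $\Dcal_v$-mass below $z'$ divided by the mass below $z$.
\end{definition}

Let each internal node point to a child, independently and according to the weights. The leaf reached from the root has law $\Dcal_v$, and we identify it with $X_v$. Let $\mu$ be the law of all pointers conditioned on $X$ being a solution, and let $Y$ denote the pointers of $\Mcal$. A setting $y$ of $\Mcal$ is \emph{feasible} if $\mu(Y=y)>0$.

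For $q\in\Omega_v$, let $\rho_v(q)$ be the product of the weights of the edges that leave marked nodes on the path to $q$. Let $\alpha_v(q)$ be the same product for unmarked nodes, so that $\alpha_v(q)\rho_v(q)=\Dcal_v(q)$. The value $q$ is \emph{alive} under $y$ if every marked node on its path points along that path. Under the product law this has probability $\rho_v(q)$, and given any such $y$ we have $X_v=q$ with probability $\alpha_v(q)$.

Define $\alpha_C$ and $\rho_C$ by multiplying over the forbidden values of $C$, so that $\alpha_C\rho_C=p_C$. A constraint is alive if all its forbidden values are. Two alive constraints are adjacent if the paths to their forbidden values share an unmarked node. This defines the \emph{components} left by $y$.

\paragraph*{Bounding Chains.}
\begin{definition}[Bounding Chain]\label{def:bc}
A \emph{bounding chain} keeps a list of children for each $z\in\Mcal$. All lists start full, and the marked nodes are updated in a fixed cyclic order. To update $z$, the chain draws a random function $\varphi$ on the feasible settings $y$ that obey the lists of all nodes other than $z$. Given the history, each $\varphi(y)$ must have the law
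\[
\mu\bigl(Y(z)=\cdot\ \big|\ Y=y\text{ on }\Mcal\setminus\{z\}\bigr).
\]
The list of $z$ is replaced by any set containing the image of $\varphi$, and the other lists are kept. The chain has \emph{coalesced} when all lists are singletons.
\end{definition}

The joint law of the values $\varphi(y)$ is arbitrary, and may depend on the whole instance and history. By induction, some feasible setting always obeys all the lists.

\begin{definition}[Projection Sampler]\label{def:sampler}
A \emph{projection sampler} first chooses a projection in any way. It obtains $Y$ with its law under $\mu$ by coupling from the past: for each $T$, the run from time $-T$ is a bounding chain, and the sampler executes such runs until one has coalesced at time $0$. Finally, for each component left by $Y$, it redraws all unmarked nodes of the component until its constraints hold. The remaining nodes are drawn freely. Each update and each redraw costs at least one unit of time.
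\end{definition}

The following trade-off is the source of all our exponents.

\begin{fact}\label{fct:trade}
Let $\lambda=1/(c+1)$ with $c\ge1$. Let $\rho\in[\lambda,1]$ be random, and put $\alpha=\lambda/\rho$.
\begin{itemize}
\item[(1)] $\E[\alpha]\cdot\E[\sqrt\rho]^2\ge\lambda$.
\item[(2)] Suppose $\rho=\lambda$ with probability $\eta$ and $\rho=1$ otherwise. Then $\E[\alpha]$ increases with $\eta$ and $\E[\sqrt\rho]$ decreases. Both equal $1/\theta(c)=\lambda^{\gamma(c)}$ at $\eta^*=(1+\sqrt\lambda)/(2+\sqrt\lambda)$.
\end{itemize}
In particular $1<\theta(c)\le\lambda^{-1/3}$, that is, $0<\gamma(c)\le1/3$.
\end{fact}
\begin{proof}
Item (1) is H\"older's inequality applied to $\lambda^{1/3}=\alpha^{1/3}(\sqrt\rho)^{2/3}$. For Item (2), substitute $\eta^*$ into $\E[\alpha]=\lambda+\eta(1-\lambda)$ and $\E[\sqrt\rho]=1-\eta(1-\sqrt\lambda)$.
\end{proof}

\section{The Hard Instances}\label{sec:inst}

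Fix a domain $\Omega$ of size $Q$, a distribution $\Dcal$ on it with smallest probability $\lambda$, and a number $\theta$ with $1<\theta<\lambda^{-1/2}$. Let $\Rcal$ consist of $0$ and all values of $\alpha_v(q)$ and $\rho_v(q)$ over all projections of $(\Omega,\Dcal)$. This is a finite subset of $\{0\}\cup[\lambda,1]$. Throughout Sections~\ref{sec:inst} and~\ref{sec:lower}, $k$ is even and large in terms of these constants, and $n$ is large in terms of $k$.

\subsection{A Random System of Cells}

Let $V=\{1,\ldots,n\}$ and $r_j=4^jk^{-4}\theta^{-k}$. Let $J=O(k)$ be the largest $j$ with $r_j\le1$. We draw two kinds of \emph{cells} independently.
\begin{itemize}
\item \textsc{Arcs.} For each $x\in V$ and $q\in\Omega$, there are $\lceil k^{11}\theta^k\rceil$ arcs with \emph{head} $x$ and \emph{label} $q$. Each consists of $x$ and a uniform \emph{tail} $(u_1,\ldots,u_{k-1})\in V^{k-1}$.
\item \textsc{Blocks.} For each $0\le j\le J$, there are $N_j=k2^jn$ blocks of \emph{level} $j$, each uniform in $V^{k/2}$.
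\end{itemize}
Put a vertex in $R_0$ if it occurs more than twice as often as expected in the tails, or in the blocks of some level. Also put it in $R_0$ if it lies on a cycle of length at most $6$ in the vertex--cell incidence multigraph. A vertex repeated within a cell counts as a cycle of length $2$.

\begin{lemma}\label{lem:cells}
There is an outcome with the following properties.
\begin{itemize}
\item[(P1)] $|R_0|\le n/k^5$.
\item[(P2)] For every $f\colon V\to\Rcal$ with $\avg\sqrt f\ge(1-1/k)/\theta$, there are a level $j$ and a block $b$ of that level with $\prod_{v\in b}f(v)\ge r_j$.
\item[(P3)] Let $f\colon V\to\Rcal$ have $\avg f\ge(1-1/k)/\theta$. Let $S$ be a subset of its support with $|S|\ge n/k^3$, and let $q\in\Omega$. Then all but at most $n/k^5$ vertices $x$ satisfy
\[
\sum_{\text{arcs with head $x$ and label $q$}}\mathbf 1[u_1\in S]\prod_{i=1}^{k-1}f(u_i)\ \ge\ k.
\]
\item[(P4)] Any $m\le n/k^2$ cells $e_1,\ldots,e_m$ satisfy $\sum_i|e_i|-|\bigcup_ie_i|\le km/10^4$.
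\end{itemize}
\end{lemma}
\begin{proof}
We show that each property fails with probability at most $1/10$.

(P1) Each expected count in the definition of $R_0$ is at least $k^2/2$. By the Chernoff bound, it is doubled with probability at most $\ee^{-k^2/6}$. The expected number of cycles of length at most $6$ is bounded independently of $n$. Now apply Markov's inequality.

(P2) Fix $f$, and let $Z=\prod_{v\in b}\sqrt{f(v)}$ for a uniform block $b$. Then $\E[Z]\ge\theta^{-k/2}/2$. On the other hand,
\[
Z\le\sqrt{r_0}+\sum_{j=0}^J2\sqrt{r_j}\cdot\mathbf 1[Z^2\ge r_j].
\]
If $\Pr[Z^2\ge r_j]<2^{-j}$ for all $j$, then $\E[Z]\le(2J+3)k^{-2}\theta^{-k/2}$, a contradiction. So $f$ fails with probability at most $(1-2^{-j})^{N_j}\le\ee^{-kn}$ for some $j$. There are only $|\Rcal|^n$ functions $f$.

(P3) Fix $f,S,q$. The summands are independent, lie in $[0,1]$, and have mean at least $\lambda k^{-3}\theta^{-k}/3$. So the sum has mean at least $8k^7$, and is below $k$ with probability at most $\ee^{-k^7}$. These events are independent for different $x$. Hence more than $n/k^5$ of them occur with probability at most $2^n\ee^{-k^2n}$. There are at most $Q(2|\Rcal|)^n$ triples $(f,S,q)$.

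(P4) Let $\iota=1/20000$. Fix $m$ cells, list their heads first, and then reveal their random entries one at a time. If the inequality fails, at least $\iota km$ random entries repeat an earlier entry. Each does so with conditional probability at most $km/n\le1/k$. There are at most $A^kn$ cells for a constant $A$. So the failure probability for a given $m$ is at most
\[
\Bigl(\frac{\ee A^kn}m\Bigr)^m2^{km}\Bigl(\frac{km}n\Bigr)^{\iota km}
\le\bigl(\ee k(2A)^kk^{1-\iota k}\bigr)^m\le100^{-m}.\qedhere
\]
\end{proof}

Fix such an outcome and delete every cell that meets $R_0$. From now on, \emph{cell} means a remaining cell. We apply (P2) and (P3) only to functions that vanish on $R_0$ and to heads outside $R_0$, so the cells they supply have not been deleted.

\subsection{The Constraints}

Let $s_j=\lceil r_jn/(7k^5)\rceil$. On the $N_j$ original blocks of level $j$, take a graph $G_j$ of maximum degree at most $k^{12}\theta^k2^{-j}$ in which any two disjoint sets of size $s_j$ are joined by an edge.

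To see that $G_j$ exists, write $N=N_j$ and $s=s_j$, and join each block to its images under $t$ random permutations. A given pair of sets spans no edge with probability at most $\ee^{-ts^2/N}$, and there are at most $(\ee N/s)^{2s}$ pairs. So any $t>2(N/s)\ln(\ee N/s)$ works, and $N/s\le7k^{10}\theta^k2^{-j}$.

Let $H$ be the $k$-uniform hypergraph whose edges are the arcs and the \emph{block edges}. A block edge is a union $b\cup b'$ of two disjoint blocks that are adjacent in some $G_j$. A vertex lies in at most $k^{13}\theta^k$ arcs and at most $k^22^j$ blocks of level $j$. Hence it lies in at most $k^{16}\theta^k$ edges.

\begin{definition}[Hard Instances]
We define three atomic CSPs on $H$, each with its own $\Dcal$ and $\theta$.
\begin{itemize}
\item $\Bin$: $\Omega=\{0,1\}$, $\Dcal(1)=\lambda=1/(c+1)$, and $\theta=\theta(c)$. An arc with label $q$ forbids head $q$ together with an all-$1$ tail. A block edge forbids the all-$1$ assignment.
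\item $\Col$: $\Dcal$ is uniform on $Q$ colors, and $\theta=Q^{1/3}$. Every edge forbids each of its $Q$ monochromatic assignments.
\item $\Frz$: $\Dcal$ is uniform on $\{0,1\}$, and $\theta=2-1/\sqrt2$. Every arc forbids head $1$ together with an all-$0$ tail. A block edge forbids the all-$1$ assignment.
\end{itemize}
Let $\Omega_0=\Omega$ for $\Col$, and $\Omega_0=\{1\}$ otherwise.
\end{definition}

In each case $\theta<\lambda^{-1/2}$, every value in $\Omega_0$ has probability $\lambda$, and
\begin{equation}\label{eq:params}
p\le\lambda^{k-1},\qquad\Delta\le k^{18}\theta^k,\qquad|\Ccal|\le\Delta n.
\end{equation}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every projection of $\Bin$ or $\Col$, at least one of the following holds.
\begin{itemize}
\item \textsc{Percolation.} With probability $1-\ee^{-\Omega(n)}$ under $\mu$, the setting $Y$ leaves a component with $\Omega(n)$ constraints.
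\item \textsc{Non-Coalescence.} Every bounding chain, with probability $1-\ee^{-\Omega(n)}$, does not coalesce in its first $\ee^{\Omega(n)}$ updates.
\end{itemize}
\end{theorem}

Which case holds depends on whether the projection satisfies
\begin{equation}\label{eq:many}
\avg_v\sqrt{\rho_v(q)}\le1/\theta\qquad\text{for all }q\in\Omega_0.
\end{equation}

\subsection{Percolation with Too Few Marks}

\begin{proposition}\label{prop:perc}
If a projection of $\Bin$, $\Col$, or $\Frz$ violates \eqref{eq:many}, then percolation holds.
\end{proposition}
\begin{proof}
Let $q\in\Omega_0$ violate \eqref{eq:many}. We select blocks greedily. Let $f(v)=\rho_v(q)$, except that $f=0$ on $R_0$ and on the blocks selected so far. While fewer than $n/k^3$ blocks are selected, at most $n/k^2$ values have been set to zero, so (P2) supplies another block. Since $J+1\le k^2$, we obtain at least $n/k^5$ disjoint blocks $b$ of one level $j$, each with $\prod_{v\in b}\rho_v(q)\ge r_j$.

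Call such a block alive if $q$ is alive at all its vertices. Under the product law these events are independent. So fewer than $r_jn/(2k^5)$ blocks are alive with probability at most $\exp(-r_0n/(8k^5))$. By Theorem~\ref{thm:LLL}, passing to $\mu$ multiplies this by at most $(1-2p)^{-|\Ccal|}\le\exp(4p\Delta n)$. By \eqref{eq:params} and $\lambda\theta^2<1$, the ratio $p\Delta/r_0$ is exponentially small in $k$. Hence, with probability $1-\ee^{-\Omega(n)}$ under $\mu$, at least $3s_j$ of these blocks are alive.

The alive blocks then induce a subgraph of $G_j$ with a connected part of size at least $s_j$. Otherwise its components could be grouped into two sets of size at least $s_j$ with no edge between them.

Each edge of this part carries an alive constraint, the one that forbids the all-$q$ assignment. Moreover, each selected block has $\prod_{v\in b}\alpha_v(q)\le\lambda^{k/2}/r_0<1$, so one of its paths to $q$ has an unmarked node. These constraints therefore lie in one component, and there are at least $s_j-1=\Omega(n)$ of them.
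\end{proof}

\subsection{Non-Coalescence with Too Many Marks}

\begin{proposition}\label{prop:noncoal}
Suppose a projection of $\Bin$ or $\Col$ satisfies \eqref{eq:many}. Then any bounding chain coalesces within $T$ updates with probability at most $T\cdot2^{-n/k^3}$.
\end{proposition}

Fix such a projection. For both instances, Fact~\ref{fct:trade} gives $\theta\le\lambda^{-1/3}$ and
\begin{equation}\label{eq:alpha}
\avg_v\alpha_v(q)\ge1/\theta\qquad\text{for all }q\in\Omega_0.
\end{equation}
Let $\pi(q)=1$ for $\Bin$ and $\pi(q)=q$ for $\Col$. An arc with label $q$ whose tail is all $\pi(q)$ keeps its head from taking the value $q$.

\subsubsection{Separation and Closure}

We will need to exclude a value $q$ at a head without excluding another value $q^*$. In $\Col$, say that $v$ \emph{separates} the ordered pair $(q,q^*)$ if some setting of its marked nodes makes $q$ alive and $q^*$ not alive. In $\Bin$, we declare that every vertex separates every pair of distinct values.

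Choose $\delta\in[k^{-3},k^{-2}]$ so that each pair is of one of two kinds: \emph{rare}, if at most $\delta n/Q^2$ vertices separate it, or \emph{common}, if at least $200\delta n$ do. This is possible for large $k$, since each pair rules out an interval of $\delta$ whose endpoints have ratio $200Q^2$. Let $R_1$ be the set of vertices that separate some rare pair. Then $|R_1|\le\delta n$.

Now let $B\subseteq V$ with $|B|\le8\delta n$. Starting from $B$, repeatedly \emph{absorb} a cell that is not yet absorbed and has at least $k/20$ vertices in the current set, and add all its vertices to the set. Let $B^+$ be the final set. Peeling arguments of this kind are standard for expanders; see for example \cite{SS96}.

After $m$ steps, the left side of (P4) for the absorbed cells is at least $km/20-|B|$. So (P4) gives $km\le21|B|$ as long as $m\le n/k^2$. Since $21|B|/k<n/k^2-1$, the process stops with
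\begin{equation}\label{eq:closure}
km\le21|B|\le168\delta n\qquad\text{and}\qquad|B^+|\le176\delta n.
\end{equation}
A vertex of an absorbed cell is \emph{private} if it lies in no other absorbed cell and is not the head of this one. By (P4), at most $km/10^4+m$ vertices of absorbed cells are not private.

For each common pair $(q,q^*)$, apply (P3) with label $q$ and the following $f$ and $S$. Let $f(v)=\alpha_v(\pi(q))$, except that $f=0$ on $B^+\cup R_0$. Let $S$ be the set of vertices outside $B^+\cup R_0$ that separate the pair. The hypotheses of (P3) hold by \eqref{eq:alpha} and \eqref{eq:closure}.

Let $E(B)$ consist of $R_0$, $R_1$, the exceptions in these applications of (P3), and the non-private vertices of absorbed cells. Then
\begin{equation}\label{eq:E}
|E(B)|+2m\le\delta n+(Q^2+1)\frac n{k^5}+\frac{km}{10^4}+3m\le2\delta n.
\end{equation}

\subsubsection{Forcing a Marked Node}

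Consider any state of a bounding chain. A vertex is \emph{open} if all its marked nodes have full lists. Let $A_v\ne\emptyset$ be the set of values of $v$ whose paths are permitted by the lists. A child $z'$ of a marked node $z$ is \emph{forceable} if some feasible $y$ obeys the lists of all nodes other than $z$ and satisfies
\[
\mu\bigl(Y(z)=z'\ \big|\ Y=y\text{ on }\Mcal\setminus\{z\}\bigr)\ge1-k^{-5}.
\]

\begin{lemma}\label{lem:force}
Suppose $|B|\le8\delta n$ and all vertices outside $B$ are open. Let $z$ be a marked node of a vertex $x\notin E(B)$, and let $z'$ be a child of $z$. Let $q^*$ be a leaf at or below $z'$ whose path is permitted by all lists except possibly that of $z$. If $x$ lies in an absorbed cell, assume that this cell has a private vertex $u\ne x$ with $A_u\ne\{q^*\}$. Then $z'$ is forceable.
\end{lemma}
\begin{proof}
If $x$ lies in no absorbed cell, ignore every mention of $u$.

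\emph{Choosing arcs.} Call a value $q$ \emph{wrong} if it is not at or below $z'$. For a wrong $q$, the vertex $x$ separates $(q,q^*)$, since we can make $q$ alive while $z$ points away from $z'$. As $x\notin R_1$, this pair is common. \emph{Choose} all arcs with head $x$ that contribute a positive term to the application of (P3) for this pair. Their tails avoid $B^+$. Their \emph{weights} $\prod_i\alpha_{u_i}(\pi(q))$ sum to at least $k$.

Do this for every wrong $q$. Let $W$ consist of $x$ and the chosen tails, and let $O=V\setminus(B^+\cup W)$. Since there are no short cycles, the chosen tails are disjoint, and every unchosen cell meets $W$ in at most one vertex.

\emph{Pinning.} We pin marked nodes as follows, always within their lists.
\begin{itemize}
\item At $x$, pin all marked nodes except $z$, consistently with the path to $q^*$.
\item At $u$, pin all marked nodes so that some value other than $q^*$ is alive.
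\item On the rest of $B^+$, copy a feasible setting $y^0$ that obeys all lists.
\item On a chosen tail with label $q$, pin all marked nodes so that $\pi(q)$ is alive. In $\Col$, also make $q^*$ not alive at $u_1$.
\end{itemize}
Let $P$ be the product law given these pins. Under $P$, all constraints on chosen arcs hold whenever $X_x=q^*$.

\emph{Removing the constraints at $x$.} Call a constraint \emph{inner} if all its cells are absorbed. Call it \emph{outer} if it is neither inner nor on a chosen arc. An outer constraint contains a cell that is neither absorbed nor chosen. So it has at least $k/2-k/20-2\ge0.44k$ non-head vertices in $O$. Say it is \emph{threatened} if all its vertices in $O$ take their forbidden values. Under $P$ this has probability at most $p'=\lambda^{0.44k}$, and
\[
p'\Delta\le k^{18}\lambda^{0.1k}.
\]

Let $\nu$ be $P$ conditioned on all constraints that do not contain $x$. The inner ones among these also avoid $u$, because $u$ is private. So a solution extending $y^0$ shows that they can be satisfied together. Given any values on $B^+$, Theorem~\ref{thm:LLL} applies to the outer ones with violation probability $p'$. Hence $\nu$ is well defined, and
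\begin{equation}\label{eq:threat}
\nu(C\text{ is threatened})\le2p'\qquad\text{for every outer constraint }C.
\end{equation}
Let $\Ecal$ be the event that all constraints containing $x$ hold. Then $\nu(\,\cdot\mid\Ecal)$ equals $\mu$ given the pins.

\emph{The value $q^*$ has constant probability.} By \eqref{eq:threat}, with probability at least $1/2$ no outer constraint containing $x$ or $u$ is threatened. Condition on any such outcome of the vertices other than $x$ and $u$. Then $X_x$ and $X_u$ have their law under $P$. With probability at least $\lambda^2$ we get $X_x=q^*\ne X_u$. The inner constraints at $x$ then hold, since each of them forbids the same value at $x$ and at $u$. The outer and chosen constraints at $x$ hold as well. So $\nu(\Ecal)\ge\lambda^2/2$.

\emph{Wrong values are unlikely.} Fix a wrong $q$. Call a chosen tail \emph{clear} if it meets no threatened outer constraint. By \eqref{eq:threat}, each tail is clear with probability at least $1-2p'\Delta$. By Markov's inequality, the clear tails with label $q$ have total weight at least $k/2$, except with probability $4p'\Delta$.

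Given the values on $O$, no constraint in the definition of $\nu$ restricts a clear tail. So the clear tails are independent, and each one with label $q$ is all $\pi(q)$ with probability equal to its weight. If this happens for one of them, then $X_x=q$ is incompatible with $\Ecal$. Therefore
\[
\nu(X_x=q,\ \Ecal)\le4p'\Delta+\ee^{-k/2}.
\]

\emph{Conclusion.} If $X_x$ is not wrong, then $Y(z)=z'$. Hence
\[
\mu\bigl(Y(z)\ne z'\mid\text{pins}\bigr)\le2Q\lambda^{-2}\bigl(4p'\Delta+\ee^{-k/2}\bigr)\le k^{-5}.
\]
The unpinned marked nodes other than $z$ belong to open vertices. Averaging over their values gives the required $y$.
\end{proof}

\subsubsection{Most Vertices Stay Open}

Call an update of a node $z$
\begin{itemize}
\item \emph{effective}, if the lists permit the path from the root to $z$;
\item \emph{failed}, if it is effective and the new list of $z$ is not full;
\item \emph{unlucky}, if the new list omits a forceable child.
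\end{itemize}
An update that is not effective changes no set $A_v$.

Number the updates from $1$. Let $I_t$ be the window of the last $Q|\Mcal|$ updates up to and including update $t$, truncated at the start. Let $F_t$ be the set of vertices with a failed update in $I_t$, and put $F_t=\emptyset$ for $t\le0$.

\begin{fact}\label{fct:open}
Every vertex outside $F_t$ is open after update $t$.
\end{fact}
\begin{proof}
If the window is truncated, the lists of the vertex start full and stay full. Otherwise the window consists of $Q$ sweeps. By induction on $i$, a marked node with $i$ marked proper ancestors has a full list from its update in sweep $i+1$ onwards. Finally, $i\le Q-2$.
\end{proof}

\begin{lemma}\label{lem:regen}
Suppose that $|F_s|\le4\delta n$ for all $s<t$, and that $I_t$ contains at most $\delta n$ unlucky updates. Then $|F_t|\le3\delta n$.
\end{lemma}
\begin{proof}
Let $B=F_{t-1}\cup F_{t-1-Q|\Mcal|}$, so that $|B|\le8\delta n$. By Fact~\ref{fct:open}, all vertices outside $B$ are open just before each update in $I_t$. Call a vertex \emph{fine} if it is outside $E(B)$ and has no unlucky update in $I_t$. By Lemma~\ref{lem:force}, a fine vertex that lies in no absorbed cell is not in $F_t$. By \eqref{eq:E}, it remains to show that each absorbed cell has at most two fine vertices in $F_t$.

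Let $U$ be the set of fine vertices of an absorbed cell. They are private, and we may assume $|U|\ge3$. Say that $x\in U$ is \emph{obstructed by $q$} if $A_u=\{q\}$ for all $u\in U\setminus\{x\}$. Consider an effective update in $I_t$ of a node of some $x\in U$.
\begin{itemize}
\item \fbox{$x$ is not obstructed.} By Lemma~\ref{lem:force} every child is forceable, so the update does not fail. Afterwards $|A_x|\ge2$, so no other vertex of $U$ is obstructed.
\item \fbox{$x$ is obstructed by $q$.} Some child is not on the path to $q$, and it is forceable by Lemma~\ref{lem:force}. Afterwards $A_x\ne\{q\}$, while $A_u=\{q\}$ for all other $u\in U$. Since $|U|\ge3$, again no other vertex of $U$ is obstructed.
\end{itemize}
Split the effective updates of $U$ in $I_t$ into maximal runs at a single vertex. Whether $x$ is obstructed does not depend on $A_x$, so it does not change during a run at $x$. By the two cases, every run after the first is unobstructed. So only the vertex of the first run can lie in $F_t$.
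\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noncoal}]
By Definition~\ref{def:bc}, each update is unlucky with conditional probability at most $Qk^{-5}$. A window has at most $Q^2n$ updates. Let $\ell=\lceil\delta n\rceil\ge n/k^3$. A given window contains at least $\ell$ unlucky updates with probability at most
\[
\binom{Q^2n}\ell(Qk^{-5})^\ell\le(\ee Q^3k^{-2})^\ell\le2^{-n/k^3}.
\]
Suppose this happens for none of $I_1,\ldots,I_T$. Then Lemma~\ref{lem:regen} gives $|F_t|\le3\delta n$ for all $t\le T$. By \eqref{eq:many}, at least $(1-1/\theta)n>3\delta n$ vertices have a marked node. By Fact~\ref{fct:open} one of them is open at each time, so the chain has not coalesced.
\end{proof}

\subsection{Putting Everything Together}

Theorem~\ref{thm:lower} follows from Propositions~\ref{prop:perc} and~\ref{prop:noncoal}.

\begin{corollary}\label{cor:lower}
Every projection sampler takes expected time $\ee^{\Omega(n)}$ on $\Bin$ and on $\Col$. The first has $p^{\gamma(c)}\Delta\le2k^{18}$, and the second has $\Delta\le k^{18}Q^{k/3}$.
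\end{corollary}
\begin{proof}
The parameters follow from \eqref{eq:params} and $\theta(c)<2$. Condition on the projection.

Suppose \eqref{eq:many} holds, and let $T=2^{n/(3k^3)}$. By Proposition~\ref{prop:noncoal}, some run of length at most $T$ coalesces with probability at most $T^22^{-n/k^3}=o(1)$.

Otherwise, with high probability there is a component with $\Omega(n)$ constraints. It contains $\Omega(n)$ constraints on disjoint sets of variables. In each redraw these are violated independently, each with probability at least $\lambda^k$. So a redraw succeeds with probability $\ee^{-\Omega(n)}$.
\end{proof}

The instance $\Frz$ gives Theorem~\ref{thm:D}, since $2-1/\sqrt2<2^{0.371}$.

\begin{proposition}\label{prop:frozen}
For every marking of $\Frz$, either percolation holds, or the feasible settings of the marked variables are not connected under single-variable changes.
\end{proposition}
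\begin{proof}
Let $\eta=|\Mcal|/n$. By Proposition~\ref{prop:perc} we may assume \eqref{eq:many}, which reads $1-\eta(\theta-1)\le1/\theta$. Hence $\eta\ge1/\theta$.

Start from $S=\Mcal\setminus R_0$. Repeatedly remove from $S$ a vertex that is not the head of any arc with tail inside $S$. Suppose the number of removed vertices ever exceeds $n/k^5$, and consider the first such moment. Then $|S|\ge(1-1/k)n/\theta$, and no removed vertex has a tail inside $S$. This contradicts (P3) for the indicator of $S$. So the process ends with $S\ne\emptyset$.

If a feasible setting vanishes on $S$, then so does every feasible neighbor, because each $x\in S$ has an all-$0$ tail. The all-$0$ assignment is a solution. On the other hand, fix $X_x=1$ for one $x\in S$. Each constraint is then violated with probability at most $2^{1-k}$, so Theorem~\ref{thm:LLL} gives a solution that does not vanish on $S$.
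\end{proof}

\section{The Matching Algorithm}\label{sec:upper}

We charge unit time for arithmetic and for drawing a coin of known bias.

\begin{definition}[Balanced Projection]
A random projection of one variable $v$ is \emph{$(\gamma,\lambda)$-balanced} if it can be drawn in time $\poly(Q)$, its tree is always binary with all weights at least $\lambda$, and
\[
\E[\alpha_v(q)]\le\Dcal_v(q)^\gamma\quad\text{and}\quad\E\bigl[\sqrt{\rho_v(q)}\bigr]\le\Dcal_v(q)^\gamma\qquad\text{for all }q\in\Omega_v.
\]
\end{definition}

\begin{theorem}\label{thm:upper}
Let $0<\gamma\le1/3$. Suppose every variable has a $(\gamma,\lambda)$-balanced random projection, and $p^\gamma\Delta\le\lambda/(6000k^4Q^2)$. Then some projection sampler outputs a perfect sample in expected time $\poly(k,Q,\Delta,1/\lambda)\cdot n\log n$.
\end{theorem}

\subsection{Finding the Projection}

The next lemma is a form of the partial resampling algorithm of Harris and Srinivasan \cite{HS19}. We include the short proof for this case.

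\begin{lemma}\label{lem:pra}
Let $(\xi_v)_{v\in V}$ be independent, and let $w_C\ge0$ be a function of $(\xi_v)_{v\in\vbl(C)}$. Suppose $\sum_{C\ni v}\E[w_C]\le1/(\ee k^2)$ for all $v$. Draw $\xi$. While some $v$ has $\sum_{C\ni v}w_C>1$, select such a $v$, pick $C\ni v$ with probability proportional to $w_C$, and redraw $\xi$ on $\vbl(C)$. The expected number of steps is at most $n$.
\end{lemma}
\begin{proof}
Read the successive values of each $\xi_v$ from a table drawn in advance. Label each step by its pair $(v,C)$, and build its witness tree from the sets $\vbl(C)$ as in \cite{MT10}. That is, scan the earlier steps backwards, and attach each below a deepest node that shares a variable with it, if there is one. Distinct steps have distinct trees, and siblings have disjoint sets of variables. A tree determines the table entries that were current on $\vbl(C)$ at each of its nodes, and different nodes get disjoint entries.

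Fix a tree and condition on the table. For a node $a$ with label $(v,C)$, let $w_a$ be the value of $w_C$ on its entries. A \emph{trial} of $a$ is a step that selects $v$ while these entries are current. Such a step redraws $\xi_v$. So each node has at most one trial, and different nodes have different trials. A trial picks $C$ with conditional probability at most $\min\{1,w_a\}$. Hence the tree appears with probability at most $\E[\prod_aw_a]=\prod_a\E[w_a]$.

By induction on the height, the total of these products over the trees with root $(v,C)$ is at most
\[
\E[w_C]\prod_{u\in\vbl(C)}\Bigl(1+k\sum_{C'\ni u}\ee\,\E[w_{C'}]\Bigr)\le\ee\,\E[w_C].
\]
Summing over all pairs $(v,C)$ gives at most $n$.
\end{proof}

\subsection{The Sampler for Binary Domains}

\begin{proposition}\label{prop:binary}
Consider an atomic CSP with binary domains in which all values have probability at least $\lambda$. Let $\eps=\lambda/(1000k^2)$. Suppose a marking satisfies
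\begin{equation}\label{eq:cond}
\sum_{C\ni v}\bigl(\alpha_C+\sqrt{\rho_C}\bigr)\le\eps\quad\text{for all }v,\qquad\text{and}\qquad p\Delta^3\le\eps.
\end{equation}
Then some projection sampler with this marking outputs a perfect sample in expected time $\poly(k,\Delta,1/\lambda)\cdot n\log n$.
\end{proposition}

After pinning any marked variables, Theorem~\ref{thm:LLL} applies with $x_C=2\alpha_C$. This has three consequences.
\begin{itemize}
\item Every setting of $\Mcal$ is feasible.
\item Rejection sampling on a component $\Psi$ accepts with probability at least $\prod_{C\in\Psi}(1-2\alpha_C)$.
\item Pin all marked variables except $v$, and let $\Psi$ be the component of $v$ when $v$ is regarded as unmarked. The conditional law $P_\Psi$ of $v$ depends only on $\Psi$, and $|P_\Psi(q)-\Dcal_v(q)|\le3\eps$ for both values $q$.
\end{itemize}

\paragraph*{The Coupling.}
Time $t\in\mathbb Z$ is assigned to the variable $v$ with index $t\bmod n$, and has an independent \emph{symbol} $S_t$. If $v$ is unmarked, then $S_t=\star$ and nothing happens at time $t$. If $v$ is marked, then $S_t=q$ with probability $\Dcal_v(q)-4\eps$ for each value $q$, and $S_t=\star$ otherwise.

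For each possible component $\Psi$, let $R_t(\Psi)$ be an independent bit with
\[
\Pr[R_t(\Psi)=q]=\frac{P_\Psi(q)-\Dcal_v(q)+4\eps}{8\eps}\in\Bigl[\frac18,\frac78\Bigr].
\]
The update sets $v$ to $S_t$ if $S_t\ne\star$, and to $R_t(\Psi)$ otherwise. This has law $P_\Psi$.

\paragraph*{The Algorithm.}
We follow \cite{HSW21}, writing $\star$ for a full list. For $T=n,2n,4n,\ldots$, start from the all-$\star$ state at time $-T$. At each time $t<0$ of a marked variable $v$, do the following.
\begin{itemize}
\item[(1)] If $S_t\ne\star$, set $v$ to $S_t$.
\item[(2)] Otherwise set $v$ to $\star$. Starting from $v$ and moving through unmarked variables, explore the constraints that are not satisfied by a decided value. \emph{Abort} as soon as one of them contains another marked variable with value $\star$.
\item[(3)] If the exploration does not abort, then all settings that obey the lists give the same component $\Psi$. Set $v$ to $R_t(\Psi)$.
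\end{itemize}
Random values are drawn when first needed and reused in later runs. Once a run has coalesced at time $0$, complete the assignment by rejection sampling.

To draw $R_t(\Psi)$ we use a Bernoulli factory, a tool also used in \cite{HWY22}. Huber \cite{Hub16} shows that, given $A>1$ and $\zeta>0$ with $Ar\le1-\zeta$, a coin of bias $Ar$ can be made from an expected $O(A/\zeta)$ coins of unknown bias $r$. Rejection sampling gives coins of bias $r=P_\Psi(0)$. Put $h=\Dcal_v(0)+4\eps$. Multiply by $1/h$, take the complement, and multiply by $h/(8\eps)$. The two multiplications have slack $\eps$ and $1/8$. The result has bias $(h-r)/(8\eps)=\Pr[R_t(\Psi)=1]$ and uses $O(\eps^{-2})$ samples in expectation.

Given a symbol for each of its variables, call a constraint \emph{live} if each symbol is $\star$ or the forbidden value. For independent symbols,
\begin{equation}\label{eq:live}
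\Pr[C\text{ is live}]\le(1+4\eps/\lambda)^k\rho_C\le2\rho_C.
\end{equation}

\subsubsection{Concentration Bounds for the Coalescence}

This is the information percolation argument of \cite{HSW21}, which builds on \cite{HSZ19}, with sums in place of maxima.

\begin{lemma}\label{lem:coal}
Let $T\ge3n$ be a multiple of $n$. There is an event $\Ecal_T$, determined by the symbols, such that $\Pr[\Ecal_T]\le n2^{2-T/n}$ and the run from $-T$ coalesces unless $\Ecal_T$ holds.
\end{lemma}
\begin{proof}
The \emph{copy} of $C$ at time $t$ is $C$ together with the set of times in $(t-n,t]$ that are assigned to $\vbl(C)$. It is live if the symbols at these times make $C$ live. A given time lies in at most $k$ distinct copies of $C$.

Suppose an update at time $t\ge-T+n-1$ returns $\star$. Then $S_t=\star$ and the exploration aborted. So a chain of intersecting live copies joins $t$ to an earlier time at which an update returned $\star$.

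If the run does not coalesce, iterating this joins a time $\ge-n$ to a time $<-T+n-1$. Take a shortest such chain, so that non-consecutive copies are disjoint. Each copy spans fewer than $n$ steps, so the chain has at least $\ell=T/n-2$ copies. Let $\Ecal_T$ be the event that some chain of $\ell$ live copies, with non-consecutive copies disjoint, starts at a time in $[-n,-1]$.

In a fixed chain the odd copies are independent, and so are the even ones. By \eqref{eq:live} and the geometric mean of the two resulting bounds, all copies are live with probability at most $\prod_i\sqrt{2\rho_{C_i}}$. By \eqref{eq:cond}, the sum of $\sqrt{2\rho_C}$ over the copies through one time is at most $\sqrt2k\eps$. Hence $\Pr[\Ecal_T]\le n(\sqrt2k^2\eps)^\ell\le n2^{-\ell}$.
\end{proof}

\subsubsection{Moment Bounds on the Running Time}

Give each variable one independent symbol. For $U\subseteq V$, replace the symbols on $U$ by $\star$. Let $K(U)$ be the set of live constraints joined to $U$ by a chain of live constraints, with consecutive ones sharing a variable. The set $K(U)$ grows with $U$ and does not depend on the original symbols on $U$.

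Put $\tau=\eps/\Delta^3$ and $a_C=5\alpha_C+3\tau$. By \eqref{eq:cond} and $\alpha_C\rho_C\le p$,
\begin{equation}\label{eq:a}
\sum_{C\ni v}a_C\le8\eps\qquad\text{and}\qquad a_C\rho_C\le8\eps/\Delta^3.
\end{equation}
The next proof attaches one path at a time, in the spirit of the tree-graph bounds of \cite{AN84}.

\begin{lemma}\label{lem:moment}
For every $v$ we have $\E\bigl[\prod_{C\in K(\{v\})}(1+a_C)\bigr]\le\ee$.
\end{lemma}
\begin{proof}
Let $\Gamma=(C_1,\ldots,C_j)$ be an induced path of constraints. We declare some of its members \emph{paid}. If $j=1$, none is paid. If $j\ge2$, we pay $C_j$, together with whichever parity class of $C_2,\ldots,C_{j-2}$ has the smaller product of $6\rho_{C_i}$. The paid constraints are pairwise disjoint. Define
\[
h(u,C)=a_C\sum_\Gamma\ \prod_{C'\text{ paid in }\Gamma}6\rho_{C'},
\]
where $\Gamma$ ranges over the induced paths with $C_1\ni u$ and $C_j=C$.

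We first bound $\sum_Ch(u,C)$ using \eqref{eq:a}. Paths with $j=1$ contribute at most $8\eps$, and paths with $j=2$ at most $48\eps$. For $j\ge3$, the chosen parity class has product at most $\prod_{i=2}^{j-2}\sqrt{6\rho_{C_i}}$. Each of $C_1,C_{j-1},C_j$ has at most $\Delta$ choices, and $6a_{C_j}\rho_{C_j}\le48\eps/\Delta^3$. So these paths contribute at most $48\eps(\sqrt6k\eps)^{j-3}$. In total,
\begin{equation}\label{eq:h}
\sum_Ch(u,C)\le152\eps\le1/k.
\end{equation}

For $\Lcal\subseteq\Ccal$, let $Z_\Lcal(U)=\E\bigl[\prod_{C\in K(U)\cap\Lcal}(1+a_C)\bigr]$. We prove by induction on $|\Lcal|$ that, for all $U$,
\[
Z_\Lcal(U)\le M_\Lcal(U):=\exp\Bigl(\sum_{u\in U}\sum_{C\in\Lcal}h(u,C)\Bigr).
\]
This is trivial for $\Lcal=\emptyset$. Let $C\notin\Lcal$. If $C\in K(U)$, then a shortest chain from $U$ to $C$ is an induced path in which only $C_1$ meets $U$. Its paid constraints avoid $U$ and are live.

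Fix such a path, and let $U'$ be the set of variables of its paid constraints. By \eqref{eq:live}, they are all live with probability at most $\prod_{\text{paid}}2\rho_{C'}$. This event is independent of $K(U\cup U')$, which contains $K(U)$. By the induction hypothesis and \eqref{eq:h}, $Z_\Lcal(U\cup U')$ is at most $M_\Lcal(U)$ times a factor $\ee$ for each paid constraint. Since $2\ee\le6$, summing over the paths gives
\[
Z_{\Lcal\cup\{C\}}(U)\le M_\Lcal(U)\Bigl(1+\sum_{u\in U}h(u,C)\Bigr)\le M_{\Lcal\cup\{C\}}(U).
\]
The lemma follows by taking $\Lcal=\Ccal$ and $U=\{v\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
\emph{Correctness.} By Lemma~\ref{lem:coal}, some run coalesces almost surely. For a fixed $T$, apply the updates from time $-T$ to an independent sample of $Y$ under $\mu$. The result has the same law. It also equals the setting found by the algorithm whenever a run of length at most $T$ coalesces. Letting $T\to\infty$ shows that this setting has the law of $Y$. The completion then produces the law $\mu$.

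\emph{Efficiency.} Let $v$ be the variable of time $t$, and let $K=K(\{v\})$ for the symbols at times $(t-n,t]$. In any run, every constraint explored at time $t$ before an abort lies in $K$. So, given all symbols and the past of the algorithm, this update has expected cost at most $\poly(k,\Delta,1/\eps)\cdot g_t$, where
\[
g_t=(1+|K|)\prod_{C\in K}(1-2\alpha_C)^{-1}.
\]
We have $1+|K|\le\tau^{-1}(1+\tau)^{|K|}$ and $(1+\tau)^2(1-2\alpha_C)^{-2}\le1+a_C$. Thus $\E[g_t^2]\le\ee/\tau^2$ by Lemma~\ref{lem:moment}.

For $T\ge8n$, the run of length $T$ is executed only if $\Ecal_{T/2}$ holds. By the Cauchy--Schwarz inequality, the expected cost of all runs is at most $\poly(k,\Delta,1/\eps)$ times
\[
\sum_{T=n,2n,4n,\ldots}T\cdot\min\Bigl\{1,\sqrt{n2^{2-T/(2n)}}\Bigr\}=O(n\log n).
\]
In the completion, the component of each unmarked $v$ lies in $K(\{v\})$ for the last $n$ symbols. So the same moment bound covers its cost.
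\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps=\lambda/(1000k^2Q^2)$. Apply Lemma~\ref{lem:pra} with $\xi_v$ the random projection of $v$, and $w_C=(\alpha_C+\sqrt{\rho_C})/\eps$. By independence,
\[
\sum_{C\ni v}\E[w_C]\le2p^\gamma\Delta/\eps\le1/(\ee k^2).
\]
Regard the internal nodes of the resulting trees as binary variables. They form an atomic CSP with at most $Qn$ variables, width at most $kQ$, and the same $p$ and $\Delta$. It satisfies \eqref{eq:cond}, since also $p\Delta^3\le(p^\gamma\Delta)^3\le\eps$. Now apply Proposition~\ref{prop:binary}.
\end{proof}

\section{Applications}\label{sec:app}

It remains to construct balanced projections. We use \cite[Lemma 5.10]{HSW21}, which states that a distribution of smoothness at most $c$, where $c\ge2$, has an efficiently computable binary tree in which sibling weights have ratio at most $c$. All weights are then at least $1/(c+1)$.

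\begin{corollary}\label{cor:upper}
Suppose $p^\gamma\Delta\le\lambda/(6000k^4Q^2)$. Some projection sampler outputs a perfect sample in expected time $\poly(k,Q,\Delta,1/\lambda)\cdot n\log n$ in each of the following cases.
\begin{itemize}
\item[(1)] The smoothness is at most $c$ with $c\ge2$, $\gamma=\gamma(c)$, and $\lambda=1/(c+1)$.
\item[(2)] All distributions are uniform, $\gamma=\gamma(1)$, and $\lambda=1/3$.
\item[(3)] All distributions are uniform on at least $3$ values, $\gamma=0.3$, and $\lambda=1/3$.
\item[(4)] All distributions are uniform on $Q$ values, $Q$ is a perfect cube, and $\gamma=\lambda=1/3$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, it suffices to give balanced projections.

For Item (1), take the tree above and mark each node independently with the probability $\eta^*$ of Fact~\ref{fct:trade}. Let $\chi$ indicate that a given node is marked, and consider an edge of weight $w=\lambda^t$ that leaves it. Here $0<t\le1$. By Jensen's inequality and Fact~\ref{fct:trade},
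\[
\E[w^{1-\chi}]\le\E[\lambda^{1-\chi}]^t=w^{\gamma(c)}\qquad\text{and}\qquad\E[w^{\chi/2}]\le\E[\lambda^{\chi/2}]^t=w^{\gamma(c)}.
\]
Multiplying along the path to $q$ shows that the projection is balanced. With $c=1$, the same calculation gives exponent $\gamma(1)$ for a uniform binary variable.

For a uniform domain of size $m\ge3$, split the values at random into $s\ge2$ buckets whose sizes $L_1,\ldots,L_s$ differ by at most $1$. Put a fully marked binary tree above the buckets and an unmarked one inside each bucket, with all weights at least $1/3$. A value in a bucket of size $L$ has $\alpha=1/L$ and $\rho=L/m$. Allowing $s$ to be random, we get
\begin{equation}\label{eq:bucket}
\E[\alpha_v(q)]=\frac{\E[s]}m\qquad\text{and}\qquad\E\bigl[\sqrt{\rho_v(q)}\bigr]=\frac{\E\bigl[\sum_iL_i^{3/2}\bigr]}{m^{3/2}}.
\end{equation}
Taking $s=m^{2/3}$ proves Item (4). Fact~\ref{fct:bucket} below proves Item (3). Together with the binary case and $\gamma(1)<0.3$, it also proves Item (2).
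\end{proof}

\begin{fact}\label{fct:bucket}
For every $m\ge3$, there is a choice of $s$, possibly random, for which both quantities in \eqref{eq:bucket} are at most $m^{-0.3}$.
\end{fact}
The proof is a short calculation, given in Appendix~\ref{app}.

\begin{thebibliography}{LWYZZ26}
\small
\bibitem[Ach26]{Ach26} D. Achlioptas. A sampling Lov\'asz local lemma. arXiv:2609.18712, 2026.
\bibitem[AN84]{AN84} M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 1984.
\bibitem[BGG+19]{BGGGS19} I. Bez\'akov\'a, A. Galanis, L. A. Goldberg, H. Guo, and D. \v{S}tefankovi\v{c}. Approximation via correlation decay when strong spatial mixing fails. \emph{SIAM J. Comput.}, 2019.
\bibitem[DLYZ25]{DLYZ25} T. Ding, H. Liu, Y. Yin, and C. Zhou. Tight bounds for sampling $q$-colorings via coupling from the past. arXiv:2511.04982, 2025.
\bibitem[EL75]{EL75} P. Erd\H{o}s and L. Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.
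\bibitem[FGYZ21]{FGYZ21} W. Feng, H. Guo, Y. Yin, and C. Zhang. Fast sampling and counting $k$-SAT solutions in the local lemma regime. \emph{J. ACM}, 2021.
\bibitem[FHY21]{FHY21} W. Feng, K. He, and Y. Yin. Sampling constraint satisfaction solutions in the local lemma regime. In \emph{STOC}, 2021.
\bibitem[GGW23]{GGW23} A. Galanis, H. Guo, and J. Wang. Inapproximability of counting hypergraph colourings. \emph{ACM Trans. Comput. Theory}, 2023.
\bibitem[HN99]{HN99} O. H\"aggstr\"om and K. Nelander. On exact simulation of Markov random fields using coupling from the past. \emph{Scand. J. Statist.}, 1999.
\bibitem[HS19]{HS19} D. G. Harris and A. Srinivasan. The Moser--Tardos framework with partial resampling. \emph{J. ACM}, 2019.
\bibitem[HSS11]{HSS11} B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lov\'asz local lemma. \emph{J. ACM}, 2011.
\bibitem[HSW21]{HSW21} K. He, X. Sun, and K. Wu. Perfect sampling for (atomic) Lov\'asz local lemma. arXiv preprint, July 2021.
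\bibitem[HSZ19]{HSZ19} J. Hermon, A. Sly, and Y. Zhang. Rapid mixing of hypergraph independent sets. \emph{Random Structures Algorithms}, 2019.
\bibitem[Hub98]{Hub98} M. Huber. Exact sampling and approximate counting techniques. In \emph{STOC}, 1998.
\bibitem[Hub16]{Hub16} M. Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 2016.
\bibitem[HWY22]{HWY22} K. He, C. Wang, and Y. Yin. Sampling Lov\'asz local lemma for general constraint satisfaction solutions in near-linear time. In \emph{FOCS}, 2022.
\bibitem[JMP26]{JMP26} V. Jain, C. Mizgerd, and H. T. Pham. A general counting and sampling Lov\'asz local lemma. arXiv:2609.23671, 2026.
\bibitem[JPV21]{JPV21} V. Jain, H. T. Pham, and T.-D. Vuong. On the sampling Lov\'asz local lemma for atomic constraint satisfaction problems. arXiv:2102.08342, 2021.
\bibitem[LWY+26]{LWYZZ26} H. Liu, C. Wang, Y. Yin, Y. Zhang, and C. Zhou. A counting and sampling Lov\'asz local lemma. arXiv:2608.08616, 2026.
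\bibitem[Moi19]{Moi19} A. Moitra. Approximate counting, the Lov\'asz local lemma, and inference in graphical models. \emph{J. ACM}, 2019.
\bibitem[MT10]{MT10} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 2010.
\bibitem[PW96]{PW96} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 1996.
\bibitem[SS96]{SS96} M. Sipser and D. A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 1996.
\bibitem[WY24]{WY24} C. Wang and Y. Yin. A sampling Lov\'asz local lemma for large domain sizes. In \emph{FOCS}, 2024.
\end{thebibliography}

\appendix
\section{Proof of Fact~\ref{fct:bucket}}\label{app}

Write $\Sigma=\E[\sum_iL_i^{3/2}]$. We need $\E[s]\le m^{0.7}$ and $\Sigma\le m^{1.2}$.

For $m\ge16$, let $b=\lfloor m^{0.4}\rfloor$ and $s=\lceil m/b\rceil$. Every bucket has size at most $b$, so $\Sigma\le m\sqrt b\le m^{1.2}$. It remains to bound $s$.
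\begin{itemize}
\item If $16\le m\le31$, then $b=3$ and $s\le(m+2)/3\le m^{0.7}$. By concavity, the last inequality needs checking only at $m=16$ and $m=31$.
\item If $m\ge32$, then $b\ge\frac45m^{0.4}$ and $m^{0.6}\ge8$. So $s\le\frac54m^{0.6}+1\le\frac{11}8m^{0.6}\le m^{0.7}$, because $m^{0.1}\ge\sqrt2$.
\end{itemize}

For $3\le m\le15$, let $s$ have the mean shown below and be supported on the one or two nearest integers. In the table, $\Sigma$ is rounded up and the powers of $m$ are rounded down.

\begin{center}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|ccccccccccccc|}
\hline
$m$&3&4&5&6&7&8&9&10&11&12&13&14&15\\
\hline
$\E[s]$&2.15&2.5&3&3&3.5&4&4&5&5&5&5&6&6\\
$m^{0.7}$&2.15&2.63&3.08&3.50&3.90&4.28&4.65&5.01&5.35&5.69&6.02&6.34&6.65\\
\hline
$\Sigma$&3.71&5.25&6.66&8.49&10.17&11.32&13.69&14.15&16.51&18.88&21.25&21.71&24.08\\
$m^{1.2}$&3.73&5.27&6.89&8.58&10.33&12.12&13.96&15.84&17.76&19.72&21.71&23.73&25.78\\
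\hline
\end{tabular}
\end{center}
Both inequalities hold in every column. \qed

\end{document}
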